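# A transference principle for nonexpansive semigroups in uniformly convex and uniformly smooth spaces, and the nonlinear polynomial ergodic theorem in $L^p$, $1<p<\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a uniformly convex and uniformly smooth Banach space. We consider nonlinear nonexpansive semigroups that act on closed convex subsets of $X$ and have a fixed point. We show that weighted averages of their orbits are controlled in norm by one linear semigroup, the translations of $X$-valued $L^2$, provided that the sampling times spread along an increasing curve. Two ergodic theorems along sparse sequences follow. If $X$ is also uniformly curved, as $L^p$ and the Schatten classes $S_p$ are for $1<p<\infty$, then the averages of commuting nonexpansive mappings along arbitrary polynomial times converge weakly. Without the curvature hypothesis, the averages along $\lfloor n^c\rfloor$, $1<c<2$, converge weakly to a fixed point, and on bounded domains they are approximate fixed points uniformly in the starting point.

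*2020 Mathematics Subject Classification.* 47H20, 47H25, 47H09, 47A35, 46B20.

*Key words and phrases.* Nonexpansive semigroup, nonlinear ergodic theorem, transference, polynomial averages, duality mapping.

## 1. Introduction

In what follows, $X$ is a real Banach space that is uniformly convex and uniformly smooth, and $C\subset X$ is nonempty, closed and convex. Time runs over $S=\mathbb N_0^d$ or $S=[0,\infty)^d$.

A *nonexpansive semigroup* on $C$ is a family $\Im=\{T(s):s\in S\}$ of self-mappings of $C$ such that:

(i) $T(0)=I$ and $T(s+t)=T(s)T(t)$;

(ii) $\|T(s)x-T(s)y\|\le\|x-y\|$ for all $s,x,y$;

(iii) every orbit $s\mapsto T(s)x$ is continuous.

We write $\mathrm{Fix}(\Im)$ for its set of common fixed points, and assume in this section that it is nonempty. We study the averages

$$\int_S T(t)x\,d\mu_N(t),\tag{1.1}$$

where the $\mu_N$ are probability measures on $S$.

If $S=[0,\infty)$ and the measures are uniform on intervals, then (1.1) becomes the integral mean

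$$\frac1t\int_0^tT(s)x\,ds.\tag{1.2}$$

If $S=\mathbb N_0^d$ and the measures follow a polynomial curve, then (1.1) becomes

$$\frac1N\sum_{n=1}^NT_1^{P_1(n)}\cdots T_d^{P_d(n)}x,\tag{1.3}$$

where $T_1,\dots,T_d$ are commuting nonexpansive mappings.

In 1975, Baillon [1] proved that the Cesàro means of a nonexpansive mapping in Hilbert space converge weakly. Strong convergence can fail even for firmly nonexpansive mappings [2]. Brézis and Browder [4] treated more general summation methods. Bruck [5] and Reich [24] passed to uniformly convex spaces with a Fréchet differentiable norm, and Hirano, Kido and Takahashi [17] to commutative semigroups on such spaces.

In 1997, Shimizu and Takahashi [25] showed that, for bounded $C$ in Hilbert space, the means (1.2) are approximate fixed points of each $T(h)$, uniformly in $x\in C$. For a single mapping this goes back to Bruck [6].

In 2016, Djafari-Rouhani, Farid and Kazmi [10] used that property in an explicit scheme for a common solution of a generalized mixed equilibrium problem and the fixed point problem for $\Im$. It is their Lemma 2.5, and it is the starting point of this paper. Their scheme integrates a whole segment of an orbit at each step. We ask how much of the orbit has to be sampled.

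All the results just quoted use averages that are almost invariant under translation in total variation. This excludes every sampling sequence whose gaps tend to infinity. The linear theory has no such restriction. Polynomial averages were studied by Furstenberg [14] and Bourgain [3]. For power bounded Hilbert space operators, ter Elst and Müller [12] proved convergence along polynomials, and Eisner and Müller [11] along many Hardy field sequences. These arguments use linearity throughout.

We prove the following results.

1. **Transference** (Theorem 3.2). Let $\nu_N$ be signed measures that spread along an increasing curve in the sense of Assumption 3.1. If convolution with $\nu_N$ tends to zero in operator norm on $X$-valued $L^2$, then $\int (T(t)x-\bar x)\,d\nu_N(t)\to0$ in norm. The convergence is uniform over all nonexpansive semigroups, all $\bar x\in\mathrm{Fix}(\Im)$ and all $x$ with $\|x-\bar x\|\le1$.

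2. **Polynomial times** (Theorem 4.1). If $X$ is also uniformly curved, then (1.3) converges weakly for all polynomials $P_l$ with $P_l(\mathbb N)\subset\mathbb N_0$. The same holds in continuous time for real polynomials. This covers $L^p$, $W^{k,p}$ and $S_p$ for every $1<p<\infty$, and every uniformly convex and uniformly smooth Banach lattice.

3. **Fractional powers** (Theorem 4.3). With no curvature hypothesis, both the weak ergodic theorem and the uniform approximate fixed point property hold for a nonexpansive mapping sampled at the times $\lfloor n^c\rfloor$, $1<c<2$.

The proof of the first result studies the kernel $\langle T(m)x,JT(n)x\rangle$, where $J$ is the duality mapping and the origin is a fixed point. This kernel almost increases along diagonals. A reflection of time turns a sudden increase into a violation of Grothendieck's double limit criterion [16]. Where the kernel does not increase, the time shift acts on linear combinations of orbit points as a linear contraction would. Calderón's averaging argument [7, 8] then applies.

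The closest earlier idea is Bruck's observation [5, 6] that a nonexpansive mapping is almost affine on the convex hull of points whose mutual distances it almost preserves. We have no control of the distances between sparse samples, so we use the kernel instead.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $J:X\to X^*$ for the normalized duality mapping. Thus $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. Products, quotients and inequalities of vectors in $\mathbb R^d$ are taken coordinatewise.

The group $\mathbb G=S-S$ is $\mathbb Z^d$ or $\mathbb R^d$, with counting or Lebesgue measure. The space $L^2(\mathbb G;X)$ is again uniformly convex and uniformly smooth, by [9] and duality. For a finite signed measure $\nu$, we denote its total variation by $\|\nu\|$ and put $\hat\nu(\theta)=\int e^{2\pi i\theta\cdot t}d\nu(t)$.

**Definition 2.1.** Let $\nu$ be a finite signed Borel measure on $S$.

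(i) $\mathcal L_X(\nu)$ is the norm of the linear operator $f\mapsto\int f(\cdot+t)\,d\nu(t)$ on $L^2(\mathbb G;X)$.

(ii) $\mathcal N_X(\nu)$ is the supremum of $\|\int T(t)x\,d\nu(t)\|$ over all closed convex $C\subset X$, all nonexpansive semigroups on $C$ with $0\in\mathrm{Fix}(\Im)$, and all $x\in C$ with $\|x\|\le1$.

By translating and rescaling, every nonexpansive semigroup satisfies

$$\Big\|\int (T(t)x-\bar x)\,d\nu(t)\Big\|\le\mathcal N_X(\nu)\|x-\bar x\|,\qquad x\in C,\ \bar x\in\mathrm{Fix}(\Im).\tag{2.1}$$

**Definition 2.2** ([23]). The space $X$ is *uniformly curved* if for every $\varepsilon>0$ there is $\delta>0$ with the following property. Every operator that has norm at most $1$ on scalar $L^1$ and $L^\infty$, and norm at most $\delta$ on scalar $L^2$, has norm at most $\varepsilon$ on $L^2(X)$.

We only use the following consequence:

$$\sup_N\|\nu_N\|<\infty\ \text{ and }\ \|\hat\nu_N\|_\infty\to0\quad\Longrightarrow\quad\mathcal L_X(\nu_N)\to0.\tag{2.2}$$

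Complex interpolation spaces between a Banach space and a Hilbert space are uniformly curved. So are their subspaces, quotients and isomorphic copies. This includes $L^p$, $W^{k,p}$ and $S_p$ for $1<p<\infty$, and all uniformly convex Banach lattices [22, 23].

**Lemma 2.1** ([26]). *There are a continuous, convex, strictly increasing function $\chi$ on $[0,\infty)$ with $\chi(0)=0$, and a nondecreasing function $\omega$ with $\omega(0+)=0$, such that for $\|x\|,\|y\|\le2$,*

$$\chi(\|y-x\|)\le\|y\|^2-\|x\|^2-2\langle y-x,Jx\rangle\le\|y-x\|\,\omega(\|y-x\|).\tag{2.3}$$

The second part of the next lemma is a form of Maurey's empirical method.

**Lemma 2.2.** *Let $Z$ be an $X$-valued random variable.*

(i) *If $\|Z\|\le2$, then $\chi(\mathbb E\|Z-\mathbb EZ\|)\le\mathbb E\|Z\|^2-\|\mathbb EZ\|^2$.*

(ii) *If $\|Z\|\le1$ and $Z_1,\dots,Z_k$ are independent copies of $Z$, then*
$$\mathbb E\Big\|\frac1k\sum_{i=1}^kZ_i-\mathbb EZ\Big\|^2\le2\omega(2/k).$$

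*Proof.* For (i), put $x=\mathbb EZ$ and $y=Z$ in (2.3), take expectations and use Jensen's inequality.

For (ii), let $Y_j=\frac1k\sum_{i\le j}(Z_i-\mathbb EZ)$. Independence and (2.3) give $\mathbb E\|Y_j\|^2\le\mathbb E\|Y_{j-1}\|^2+\frac2k\omega(\frac2k)$. Now sum over $j$. □

**Lemma 2.3** (cf. [16]). *Let $\xi_{N,j}\in X$ and $\varphi_{N,i}\in X^*$ be uniformly bounded. If all limits are taken along a free ultrafilter $\mathcal U$ on $\mathbb N$, then*

$$\lim_i\lim_j\lim_N\langle\xi_{N,j},\varphi_{N,i}\rangle=\lim_j\lim_i\lim_N\langle\xi_{N,j},\varphi_{N,i}\rangle.$$

*Proof.* The ultrapower $X_{\mathcal U}$ is uniformly convex, hence reflexive. The two families define bounded sequences $\xi_j\in X_{\mathcal U}$ and $\varphi_i\in(X_{\mathcal U})^*$. Both sides equal the pairing of their weak limits along $\mathcal U$. □

**Lemma 2.4** ([17]). *Let $\{T(k):k\in\mathbb N_0^D\}$ be a nonexpansive semigroup on $C$ with a common fixed point, and let $x\in C$. There is a common fixed point $z$ such that*

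$$L^{-D}\sum_{k\in\{0,\dots,L-1\}^D}T(k+h)x\rightharpoonup z\qquad(L\to\infty),$$

*uniformly in $h\in\mathbb N_0^D$.*

**Lemma 2.5** ([6]). *Let $C$ be bounded, $T:C\to C$ nonexpansive and $A_L=\frac1L\sum_{k<L}T^k$. Given $\varepsilon>0$, for all large $L$ every $v$ in the convex hull of $A_L(C)$ satisfies $\|v-Tv\|\le\varepsilon$.*

This combines two results of [6]. The first is that $\|A_Lx-TA_Lx\|\to0$ uniformly on $C$. The second is that convex combinations of $\delta$-approximate fixed points are $\varepsilon$-approximate fixed points when $\delta$ is small.

**Lemma 2.6** (Weyl; see [15, Section 4]). *For every $D\in\mathbb N$ and $\eta>0$ there is $q_0$ with the following property. If*

$$\Big|\frac1N\sum_{n=1}^N\exp\Big(2\pi i\sum_{j=1}^D\theta_j\binom nj\Big)\Big|\ge\eta,$$

*then some integer $1\le q\le q_0$ satisfies $\operatorname{dist}(q\theta_j,\mathbb Z)\le q_0N^{-j}$ for $j=1,\dots,D$.*

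## 3. Transference from translations to nonexpansive semigroups

We begin with the class of averages to be considered.

**Assumption 3.1.** The signed measures $\nu_N$ on $S$ have the form

$$\int f\,d\nu_N=\int_0^1w_N(a)f(\tau_N(a))\,da,$$

where:

(1) $w_N:[0,1]\to\mathbb R$ and $\tau_N:[0,1]\to S$ are Borel, and the $w_N$ are uniformly bounded;

(2) there are $M_N\in[1,\infty)^d$, with all coordinates tending to infinity, such that $\tau_N/M_N$ converges uniformly to a curve $\gamma:[0,1]\to[0,\infty)^d$;

(3) every coordinate of $\gamma$ is continuous and strictly increasing.

We call such a sequence $(\nu_N)$ *admissible*. Subsequences of admissible sequences are admissible.

The assumption imposes no arithmetic structure and no lower bound on density. For example, let $t_n\in S$ have coordinates $t_{n,l}\sim\beta_ln^{c_l}$ with $\beta_l,c_l>0$. Then $\frac1N\sum_{n\le N}w_n\delta_{t_n}$ is admissible for all bounded weights $w_n$, as one sees by taking $\tau_N(a)=t_{\lceil aN\rceil}$ with $t_0=0$.

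**Lemma 3.1.** *Let $(\nu_N)$ be admissible. Let $\kappa_N$ be finitely supported signed measures on $S$ with $\sup_N\|\kappa_N\|<\infty$ and $\max_{s\in\operatorname{supp}\kappa_N}|s/M_N|\to0$. Then $(\nu_N*\kappa_N)$ is admissible.*

*Proof.* We may assume $\kappa_N\ne0$. Cut $[0,1]$ into $N$ equal intervals. Cut each of them into pieces indexed by $s\in\operatorname{supp}\kappa_N$, with lengths proportional to $|\kappa_N(\{s\})|$. Let $\pi_N$ map each piece affinely onto the interval that contains it.

On a piece indexed by $s$, use the time $\tau_N\circ\pi_N+s$ and the weight $\|\kappa_N\|\operatorname{sgn}\kappa_N(\{s\})\,w_N\circ\pi_N$. These represent $\nu_N*\kappa_N$. Since $|\pi_N(a)-a|\le1/N$, the limit curve is still $\gamma$. □

The next lemma is the only place where the convexity of the domain enters the transference principle. Its first step is a one-sided version of the argument in Figiel's theorem on isometries [13].

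**Lemma 3.2.** *Fix $k$. For each $N$, let $C_N\subset X$ be a convex set containing $0$, and let $U_N:C_N\to X$ be nonexpansive with $U_N0=0$. Let $x_{N,1},\dots,x_{N,k}\in C_N$ have norm at most $1$, and put $y_{N,i}=U_Nx_{N,i}$. Suppose that*

$$\|x_{N,i}\|^2-\|y_{N,i}\|^2\to0\qquad(1\le i\le k).$$

*Write $\Delta_N^{ij}=\langle y_{N,i},Jy_{N,j}\rangle-\langle x_{N,i},Jx_{N,j}\rangle$. Then:*

(i) *$\liminf_N\Delta_N^{ij}\ge0$ for all $i,j$;*

(ii) *if $\Delta_N^{ij}\to0$ for all $i\ne j$, then for all $w_{N,i}\in[-1,1]$,*

$$\limsup_N\Big(\Big\|\sum_iw_{N,i}y_{N,i}\Big\|-\Big\|\sum_iw_{N,i}x_{N,i}\Big\|\Big)\le0.$$

*Proof.* We suppress the index $N$. Choose $\rho=\rho_N\in(0,1/k]$ tending to zero so slowly that $\|x_i\|^2-\|y_i\|^2=o(\rho)$ for every $i$. Let

$$Z=\Big\{\sum_i\lambda_ix_i:0\le\lambda_i\le1\Big\},\qquad Rz=\rho^{-1}U(\rho z)\quad(z\in Z).$$

The mapping $R$ is well defined and nonexpansive, and $R0=0$. By (2.3),

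$$\begin{aligned}\|y_j\|^2-2\rho\langle Rz,Jy_j\rangle&\le\|y_j-\rho Rz\|^2\le\|x_j-\rho z\|^2\\&\le\|x_j\|^2-2\rho\langle z,Jx_j\rangle+k\rho\,\omega(k\rho).\end{aligned}$$

Hence, uniformly for $z\in Z$,

$$\langle Rz,Jy_j\rangle\ge\langle z,Jx_j\rangle-o(1).\tag{3.1}$$

Now suppose that $0\le\lambda\le1$, that $z$ and $z+\lambda x_j$ lie in $Z$, and that

$$\langle Rz,Jy_j\rangle\le\langle z,Jx_j\rangle+o(1).\tag{3.2}$$

The vector $v=R(z+\lambda x_j)-Rz$ satisfies $\|v\|\le\lambda\|x_j\|$. By (3.1) at the point $z+\lambda x_j$ and by (3.2), it also satisfies $\langle v,Jy_j\rangle\ge\lambda\|x_j\|^2-o(1)$. Therefore

$$\chi(\|v-\lambda y_j\|)\le\|v\|^2-2\lambda\langle v,Jy_j\rangle+\lambda^2\|y_j\|^2\le o(1).$$

So (3.2) implies

$$R(z+\lambda x_j)=Rz+\lambda y_j+o(1).\tag{3.3}$$

(i) Condition (3.2) holds for $z=0$, so $Rx_i=y_i+o(1)$. Take $z=x_i$ in (3.1).

(ii) For $\lambda_i=\lambda_{N,i}\in[0,1]$, we show by induction on $j$ that

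$$R\Big(\sum_{i\le j}\lambda_ix_i\Big)=\sum_{i\le j}\lambda_iy_i+o(1).$$

The case $j=0$ is trivial. If the formula holds for $j-1$, then the hypothesis $\Delta_N^{ij}\to0$ gives (3.2) for $z=\sum_{i<j}\lambda_ix_i$. Then (3.3) gives the formula for $j$.

Apply the formula to the positive and the negative parts of the $w_i$. Since $R$ is nonexpansive,

$$\Big\|\sum w_iy_i\Big\|=\Big\|R\Big(\sum w_i^+x_i\Big)-R\Big(\sum w_i^-x_i\Big)\Big\|+o(1)\le\Big\|\sum w_ix_i\Big\|+o(1).\qquad\square$$

We now show that a short time shift acts on admissible averages as a linear contraction would.

**Theorem 3.1.** *Let $X$ be uniformly convex and uniformly smooth. Let $(\nu_N)$ satisfy Assumption 3.1, and let $s_N\in S$ satisfy $s_N/M_N\to0$. For each $N$, let $u_N(t)=T_N(t)x_N$ be an orbit of a nonexpansive semigroup on a closed convex subset of $X$, where $0$ is a common fixed point and $\|x_N\|\le1$. Then*

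$$\limsup_N\Big(\Big\|\int u_N(t+s_N)\,d\nu_N(t)\Big\|-\Big\|\int u_N(t)\,d\nu_N(t)\Big\|\Big)\le0.\tag{3.4}$$

*Proof.* It suffices to prove (3.4) along some subsequence of any given subsequence, so we pass to subsequences freely. We may assume $|w_N|\le1$. Put

$$G_N(m,n)=\langle u_N(m),Ju_N(n)\rangle,\qquad m,n\in S,$$

$$\Delta_N(a,b)=G_N(\tau_N(a)+s_N,\tau_N(b)+s_N)-G_N(\tau_N(a),\tau_N(b)).$$

For $V\subset(0,\infty)^d$, write $V_N=\{t\in\mathbb G:t/M_N\in V\}$. This is a subset of $S$.

*Step 1: the kernel almost increases along diagonals.*

Let $[v]$ be the largest element of $S$ below $v\in[0,\infty)^d$. The functions $r_N(a)=\|u_N([M_N\gamma(a)])\|^2$ are nonincreasing. By Helly's theorem we may assume that they converge pointwise to a nonincreasing function $r$. Call $a\in(0,1)$ *regular* if $r$ is continuous at $a$. All but countably many points are regular.

If $a^-<a<a^+$, then the open box $V$ with corners $\gamma(a^-)$ and $\gamma(a^+)$ is a neighborhood of $\gamma(a)$, and

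$$r_N(a^+)\le\|u_N(t)\|^2\le r_N(a^-),\qquad t\in V_N.$$

For regular $a$, we can therefore choose $V$ so that the oscillation of $\|u_N\|^2$ on $V_N$ is as small as we wish for all large $N$. In particular,

$$\|u_N(\tau_N(a))\|^2-\|u_N(\tau_N(a)+s_N)\|^2\to0.\tag{3.5}$$

Lemma 3.2(i) with $k=2$ can be restated as follows: for each $\eta>0$ there is $\delta>0$ such that, if both squared norms decrease by at most $\delta$, then the pairing decreases by at most $\eta$. Apply this to the mappings $T_N(h)$. For regular $a,b$ and $\eta>0$, we obtain neighborhoods $V$ of $\gamma(a)$ and $W$ of $\gamma(b)$ such that, for all large $N$,

$$G_N(m+h,n+h)\ge G_N(m,n)-\eta\tag{3.6}$$

whenever $h\in S$, $m,m+h\in V_N$ and $n,n+h\in W_N$.

In particular, $\liminf_N\Delta_N\ge0$ almost everywhere. Since $|\Delta_N|\le2$, the negative parts $\Delta_N^-$ tend to zero in $L^1([0,1]^2)$.

*Step 2: $\Delta_N\to0$ in $L^1([0,1]^2)$.*

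We may assume that $\Delta_N$ converges weak-star in $L^\infty$ to a bounded Borel function $\Delta$. Since $|\Delta_N|=\Delta_N+2\Delta_N^-$, it is enough to prove that $\Delta\le0$ almost everywhere.

Given $a,b\in(0,1)$, put

$$I_i=[a-2/i,\ a-1/i],\qquad K_j=[b+1/j,\ b+2/j]$$

for large $i,j$. For almost every $(a,b)$,

$$\lim_{i\to\infty}\lim_{j\to\infty}\ ij\iint_{I_i\times K_j}\Delta=\Delta(a,b).\tag{3.7}$$

Indeed, by Lebesgue's differentiation theorem and Fubini's theorem, almost every $b$ satisfies $j\int_{K_j}\Delta(a',\cdot)\to\Delta(a',b)$ for almost every $a'$. For such $b$, the inner limit in (3.7) equals $i\int_{I_i}\Delta(\cdot,b)$ by bounded convergence. This tends to $\Delta(a,b)$ for almost every $a$.

Fix regular $a,b$ satisfying (3.7). Fix $\eta>0$, and take $V,W$ as in (3.6). Set $\zeta_N=\tau_N(a)+\tau_N(b)$. For $a'\in I_i$ and $b'\in K_j$, write

$$m=\tau_N(a'),\qquad n=\tau_N(b'),\qquad h=\zeta_N-m-n\in\mathbb G.$$

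The reflected pair of times lies on the same diagonal as $(m,n)$:

$$(\zeta_N-n,\ \zeta_N-m)=(m+h,\ n+h).$$

When $i$, $j$ and $N$ are large, the points $m$, $m+s_N$, $\zeta_N-n$ lie in $V_N$, and the points $n$, $n+s_N$, $\zeta_N-m$ lie in $W_N$. We may therefore define

$$F_N(a',b')=G_N(\zeta_N-n,\zeta_N-m)-G_N(m,n),\qquad \bar F_N(i,j)=ij\iint_{I_i\times K_j}F_N.$$

Uniformly in $a'$ and $b'$,

$$h/M_N\to\big(\gamma(a)-\gamma(a')\big)-\big(\gamma(b')-\gamma(b)\big).\tag{3.8}$$

In the rest of this step, all limits are taken along a free ultrafilter.

Fix a large $i$, and let $j$ be sufficiently large in terms of $i$. By Assumption 3.1(3), every coordinate of the limit in (3.8) has a positive lower bound on $I_i\times K_j$. So $h-s_N\in S$ for large $N$. Applying (3.6) to the pair $(m+s_N,n+s_N)$ and the shift $h-s_N$ gives $F_N\ge\Delta_N-\eta$ on $I_i\times K_j$. By (3.7),

$$\lim_i\lim_j\lim_N\bar F_N(i,j)\ge\Delta(a,b)-\eta.\tag{3.9}$$

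Next fix a large $j$, and let $i$ be sufficiently large in terms of $j$. Now $-h\in S$ for large $N$. Applying (3.6) to the pair $(m+h,n+h)$ and the shift $-h$ gives $F_N\le\eta$ on $I_i\times K_j$. Hence

$$\lim_j\lim_i\lim_N\bar F_N(i,j)\le\eta.\tag{3.10}$$

On the other hand,

$$\begin{aligned}\bar F_N(i,j)={}&\Big\langle j\int_{K_j}u_N(\zeta_N-\tau_N(b'))\,db',\ i\int_{I_i}Ju_N(\zeta_N-\tau_N(a'))\,da'\Big\rangle\\&-\Big\langle i\int_{I_i}u_N(\tau_N(a'))\,da',\ j\int_{K_j}Ju_N(\tau_N(b'))\,db'\Big\rangle.\end{aligned}$$

In each pairing, one entry depends only on $(N,i)$ and the other only on $(N,j)$. By Lemma 2.3, the left sides of (3.9) and (3.10) are equal. Thus $\Delta(a,b)\le2\eta$, and $\eta$ was arbitrary.

*Step 3: sampling.*

We may now assume that $\Delta_N\to0$ almost everywhere. Fix $k$, and let $a_1,\dots,a_k$ be independent and uniformly distributed on $[0,1]$. By (3.5) and Step 2, almost surely Lemma 3.2(ii) applies with

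$$U_N=T_N(s_N),\qquad x_{N,i}=u_N(\tau_N(a_i)),\qquad w_{N,i}=w_N(a_i).$$

Fatou's lemma for bounded sequences gives

$$\limsup_N\mathbb E\Big(\Big\|\frac1k\sum_iw_{N,i}U_Nx_{N,i}\Big\|-\Big\|\frac1k\sum_iw_{N,i}x_{N,i}\Big\|\Big)\le0.$$

The expectations of the two random vectors are the two integrals in (3.4). By Lemma 2.2(ii), the left side of (3.4) is at most $2\sqrt{2\omega(2/k)}$. Let $k\to\infty$. □

**Theorem 3.2** (Transference). *Let $X$ be uniformly convex and uniformly smooth, and let $(\nu_N)$ satisfy Assumption 3.1. Then*

$$\mathcal L_X(\nu_N)\to0\quad\Longrightarrow\quad\mathcal N_X(\nu_N)\to0.$$

*Proof.* Let $u_N$ be arbitrary orbits as in Theorem 3.1. We must show that $\int u_N\,d\nu_N\to0$.

Choose $K$ with $\tau_N\le KM_N$ for large $N$. Let $f_N$ equal $u_N$ on $S\cap[0,KM_N]$ and vanish elsewhere on $\mathbb G$. Choose $\varepsilon_N>0$ tending to zero so slowly that $\varepsilon_N^{-d}\mathcal L_X(\nu_N)^2\to0$, and put $B_N=S\cap[0,\varepsilon_NM_N]$. Then

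$$\frac1{|B_N|}\int_{B_N}\Big\|\int f_N(t-s)\,d\nu_N(t)\Big\|^2ds\le\mathcal L_X(\nu_N)^2\frac{\|f_N\|_2^2}{|B_N|}\le\mathcal L_X(\nu_N)^2\Big(\frac{K+1}{\varepsilon_N}\Big)^d.$$

The right side tends to zero. Hence there are $s_N\in B_N$ with

$$\int f_N(t-s_N)\,d\nu_N(t)\to0.$$

Put $\tau_N'=\max(\tau_N-s_N,0)$. The pairs $(\tau_N',w_N)$ define an admissible sequence $(\nu_N')$ with the same $M_N$ and $\gamma$. All coordinates of $\gamma(a)$ are positive for $a>0$, so $\tau_N'=\tau_N-s_N$ outside a set of measure $o(1)$. Consequently,

$$\int u_N\,d\nu_N'\to0,\qquad\int u_N(t+s_N)\,d\nu_N'(t)=\int u_N\,d\nu_N+o(1).$$

Theorem 3.1, applied to $(\nu_N')$, gives the result. □

The linear hypothesis is the correct one, in the following sense.

**Corollary 3.1.** *Let $(\nu_N)$ be admissible.*

(i) *For $Y=L^2(\mathbb G;X)$, we have $\mathcal N_Y(\nu_N)\to0$ if and only if $\mathcal L_X(\nu_N)\to0$.*

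(ii) *For $X=L^p[0,1]$ with $1<p<\infty$, we have $\mathcal N_X(\nu_N)\to0$ if and only if $\|\hat\nu_N\|_\infty\to0$.*

*Proof.* (i) Fubini's theorem gives $\mathcal L_Y=\mathcal L_X$. Translations form a nonexpansive semigroup on $Y$, so $\mathcal L_X\le\mathcal N_Y$. Now apply Theorem 3.2 in $Y$.

(ii) One implication follows from (2.2) and Theorem 3.2. For the other, two independent Gaussian variables span a Euclidean plane in $L^p[0,1]$. The rotations of this plane through the angles $2\pi\theta\cdot t$ show that $|\hat\nu_N(\theta)|\le\mathcal N_X(\nu_N)$. □

**Remark 3.1.** Theorem 3.2 can fail under an equivalent norm on Hilbert space that is neither strictly convex nor smooth. Let $X=\ell^2\oplus_\infty\mathbb R$. Choose signs $w_n$, for instance the Rudin–Shapiro signs, such that $\nu_N=\frac1N\sum_{n\le N}w_n\delta_n$ satisfies $\|\hat\nu_N\|_\infty\to0$. Then $\mathcal L_X(\nu_N)\to0$.

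Let $U$ be the right shift on $\ell^2(\mathbb N_0)$. The mapping $T(v,r)=(Uv,\sup\{|v_{n-1}|:w_n=1\})$ is nonexpansive and fixes $0$. However, the second coordinate of $\int T^t(e_0,0)\,d\nu_N(t)$ tends to $1/2$.

## 4. Nonlinear ergodic theorems along sparse sequences

We first compare polynomial averages, in norm, with averages over boxes in a sublattice. Fix $D$, and put

$$Q(n)=\Big(\binom n1,\dots,\binom nD\Big),\qquad\mu_N^Q=\frac1N\sum_{n=1}^N\delta_{Q(n)}.$$

The sequence $(\mu_N^Q)$ is admissible, with $\gamma(a)=(a,a^2,\dots,a^D)$. Let $\kappa_{q,L}$ be the uniform probability measure on $q\{0,\dots,L-1\}^D$.

**Lemma 4.1.** *If $X$ is also uniformly curved, then*

$$\lim_{m\to\infty}\ \sup_L\ \limsup_{N\to\infty}\ \mathcal N_X\big(\mu_N^Q-\mu_N^Q*\kappa_{m!,L}\big)=0.$$

*Proof.* Suppose not. Then there are $m_k\to\infty$, $L_k$ and $N_k$ with $m_k!L_k/N_k\to0$ such that the measures

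$$\nu_k=\mu_{N_k}^Q*(\delta_0-\kappa_{m_k!,L_k})$$

satisfy $\inf_k\mathcal N_X(\nu_k)>0$. They are admissible by Lemma 3.1.

Fix $\eta>0$ and take $q_0$ from Lemma 2.6. If $|\hat\mu_{N_k}^Q(\theta)|<\eta$, then $|\hat\nu_k(\theta)|\le2\eta$. Otherwise, once $m_k\ge q_0$, we have $\operatorname{dist}(m_k!\theta_j,\mathbb Z)\le q_0m_k!/N_k$ for every $j$. In that case

$$|\hat\nu_k(\theta)|\le|1-\hat\kappa_{m_k!,L_k}(\theta)|\le2\pi Dq_0\,m_k!L_k/N_k.$$

Thus $\|\hat\nu_k\|_\infty\to0$. By (2.2) and Theorem 3.2, $\mathcal N_X(\nu_k)\to0$, which is a contradiction. □

**Theorem 4.1.** *Let $X$ be uniformly convex, uniformly smooth and uniformly curved; for example, let $X=L^p$ with $1<p<\infty$. Let $\Im=\{T(s):s\in S\}$ be a nonexpansive semigroup on a closed convex set $C\subset X$, with $\mathrm{Fix}(\Im)\ne\emptyset$. Let $P:\mathbb R\to\mathbb R^d$ be a polynomial with $P(\mathbb N)\subset S$, and let $x\in C$. Then:*

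(i) *the averages $\frac1N\sum_{n=1}^NT(P(n))x$ converge weakly;*

(ii) *if $S=[0,\infty)$ and two coefficients of $P-P(0)$ have an irrational ratio, then the limit belongs to $\mathrm{Fix}(\Im)$ and equals the weak limit of the integral means* (1.2).

*Proof.* (i) We may assume that $D=\deg P\ge1$. Every coordinate of $P$ is either a nonnegative constant or has a positive leading coefficient. So for large $n_0$, the forward differences $\beta_0,\dots,\beta_D$ of $P$ at $n_0$ all lie in $S$. Newton's formula gives

$$P(n_0+n)=\beta_0+\sum_{j=1}^D\binom nj\beta_j.$$

Define

$$u(k)=T\Big(\beta_0+\sum_{j=1}^Dk_j\beta_j\Big)x,\qquad k\in\mathbb N_0^D.$$

This is an orbit of the semigroup generated by $T(\beta_1),\dots,T(\beta_D)$. Since it is bounded, it suffices to prove that $v_N=\int u\,d\mu_N^Q$ converges weakly.

For $q,L\in\mathbb N$, put $A_{q,L}(t)=\int u(t+s)\,d\kappa_{q,L}(s)$. Apply Lemma 2.4 to the semigroup generated by the $T(q\beta_j)$, $1\le j\le D$, and to the finitely many points $u(t)$ with $t\in\{0,\dots,q-1\}^D$. We obtain

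$$A_{q,L}(t)\rightharpoonup z_q(t)\quad(L\to\infty),\qquad\text{uniformly in }t\in\mathbb N_0^D,\tag{4.1}$$

where $z_q(t)$ depends only on $t$ modulo $q$. The sequence $Q(n)$ is periodic modulo $q$. Hence $\int z_q\,d\mu_N^Q$ converges in norm to some vector $\bar z_q$.

Let $\varepsilon>0$. By Lemma 4.1 and (2.1), there is $q$ such that for every $L$,

$$\limsup_N\Big\|v_N-\int A_{q,L}\,d\mu_N^Q\Big\|\le\varepsilon.$$

Given $\varphi\in X^*$, let $L\to\infty$ and use (4.1). This gives

$$\limsup_N|\langle v_N-\bar z_q,\varphi\rangle|\le\varepsilon\|\varphi\|.\tag{4.2}$$

So $(v_N)$ is weakly Cauchy. Since $X$ is reflexive, it converges weakly.

(ii) The numbers $\beta_1,\dots,\beta_D$ span the same rational vector space as the coefficients of $P-P(0)$. Two of them therefore have an irrational ratio. It follows that, for each $q$, a continuous function on $[0,\infty)$ with all the periods $q\beta_1,\dots,q\beta_D$ is constant.

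Fix $q$. By Lemma 2.4, for each $r\ge0$ the vectors

$$B_L(r)=L^{-D}\sum_{k\in\{0,\dots,L-1\}^D}T\Big(r+q\sum_{j=1}^Dk_j\beta_j\Big)x$$

converge weakly to some $z(r)$, and $z$ has the periods $q\beta_j$. We also have

$$\|B_L(r)-B_L(r')\|\le\|T(|r-r'|)x-x\|.\tag{4.3}$$

So $z$ is continuous, and hence equal to a constant $z_*$. This point is fixed by $T(q\beta_1),\dots,T(q\beta_D)$. Its orbit thus has the same periods, and $z_*\in\mathrm{Fix}(\Im)$.

Choose $j\ge1$ with $\beta_j>0$. The convergence $B_L\rightharpoonup z_*$ is uniform on every progression $r+q\beta_j\mathbb N_0$. By (4.3), it is uniform on $[0,\infty)$. For fixed $L$, the mean of $B_L$ over $[0,t]$ differs from (1.2) by $O(1/t)$. Hence (1.2) converges weakly to $z_*$.

In particular, $z_*$ does not depend on $q$. Since $\bar z_q=z_*$, (4.2) gives $v_N\rightharpoonup z_*$. □

From now on $X$ need not be uniformly curved. The next theorem replaces the classical condition $\|\mu_N*(\delta_0-\delta_1)\|\to0$ by a condition on an operator norm.

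**Theorem 4.2.** *Let $X$ be uniformly convex and uniformly smooth. Let $(\mu_N)$ be an admissible sequence of probability measures on $\mathbb N_0$ such that*

$$\mathcal L_X\big(\mu_N*(\delta_0-\delta_1)\big)\to0.\tag{4.4}$$

*Let $T:C\to C$ be nonexpansive with a fixed point, and put $\sigma_Nx=\int T^tx\,d\mu_N(t)$. Then:*

(i) *for each $x\in C$, $\sigma_Nx$ converges weakly to the same fixed point as the Cesàro means $A_Lx$;*

(ii) *if $C$ is bounded, then $\sup_{x\in C}\|\sigma_Nx-T\sigma_Nx\|\to0$.*

*Proof.* Take $D=1$ and fix $L$. The measure $\delta_0-\kappa_{1,L}$ is a finite linear combination of translates of $\delta_0-\delta_1$. By (4.4), Lemma 3.1 and Theorem 3.2,

$$\sigma_Nx-\int A_LT^tx\,d\mu_N(t)\to0$$

in norm, uniformly on bounded subsets of $C$. Now (i) follows from Lemma 2.4, and (ii) from Lemma 2.5. □

To verify (4.4) for fractional powers, we need a vector-valued substitute for van der Corput's second derivative test. The triangular factorization in the next proof adapts an idea of Lafforgue [20], Oppenheim [21], and de Laat and de la Salle [19].

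**Lemma 4.2.** *Let $Y$ be uniformly convex and uniformly smooth, with $\chi$ as in Lemma 2.1. Let $\{V(t):t\in\mathbb R\}$ be a group of linear isometries of $Y$, and let $z=y-V(1)y$ with $\|y\|\le1$. Let $a\in\{0,1\}^r$ and $b\in\{0,\dots,r-1\}^r$ be independent and uniformly distributed. Then, for all real functions $\Phi,\Psi$ and all real numbers $c_{ij}$,*

$$\Big\|\mathbb E\,V\Big(\Phi(a)+\Psi(b)+\sum_ia_ib_i+\sum_{i>j}c_{ij}a_ib_j\Big)z\Big\|^2\le\varepsilon_r:=\frac{12}r+2\chi^{-1}\Big(\frac8r\Big).$$

*Proof.* For $0\le k\le r$, put

$$f_k=\mathbb E_{b_{k+1},\dots,b_r}V\Big(\Psi(b)+\sum_{i>k}a_i\Big(b_i+\sum_{j<i}c_{ij}b_j\Big)\Big)z,\qquad e_k=\mathbb E\|f_k\|^2.$$

The function $f_k$ depends only on $a_{k+1},\dots,a_r$ and $b_1,\dots,b_k$, and $\|f_k\|\le2$. The vector to be estimated is $\mathbb E\,V(\Phi(a))f_0$, so it suffices to bound $e_0$.

We have

$$f_{k-1}=V\Big(a_k\sum_{j<k}c_{kj}b_j\Big)\,\mathbb E_{b_k}V(a_kb_k)f_k.$$

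Hence $e_0\le e_1\le\dots\le e_r\le4$. Choose $k\ge1$ with $e_k-e_{k-1}\le4/r$, and set

$$g_0=\mathbb E_{b_k}f_k,\qquad g_1=\mathbb E_{b_k}V(b_k)f_k.$$

Both $\mathbb E\|g_0\|^2$ and $\mathbb E\|g_1\|^2$ are at most $e_k$, and their average is $e_{k-1}$. So both are at least $e_k-8/r$. Lemma 2.2(i), applied in the variable $b_k$, and Jensen's inequality give

$$\mathbb E\|f_k-g_0\|\le\chi^{-1}(8/r).$$

Since $g_0$ is an average of vectors $V(t)z$, it has the form $y'-V(1)y'$ with $\|y'\|\le1$. The average $\mathbb E_{b_k}V(b_k)g_0$ telescopes and has norm at most $2/r$. Thus $\mathbb E\|g_1\|\le2/r+\chi^{-1}(8/r)$, and

$$e_0\le e_k\le\mathbb E\|g_1\|^2+\frac8r\le2\,\mathbb E\|g_1\|+\frac8r\le\varepsilon_r.\qquad\square$$

**Theorem 4.3.** *Let $X$ be uniformly convex and uniformly smooth, and let $1<c<2$ and $\beta>0$. Let $T$ be a nonexpansive self-mapping of a closed convex set $C\subset X$, with a fixed point. Then conclusions* (i) *and* (ii) *of Theorem 4.2 hold for*

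$$\sigma_Nx=\frac1N\sum_{n=1}^NT^{\lfloor\beta n^c\rfloor}x.$$

*Proof.* The sampling measures are admissible, so only (4.4) has to be checked.

Put $\phi(t)=\beta t^c$ and $Y=L^2(\mathbb R;X)$, and let $V$ be the translation group on $Y$. For $f$ in the unit ball of $L^2(\mathbb Z;X)$, set $y(t)=f(\lfloor t\rfloor)$ and $z=y-V(1)y$. Then $\|y\|_Y\le1$ and

$$\|V(t)z-z\|_Y\le4\sqrt{|t|},\qquad|t|\le1.\tag{4.5}$$

All estimates below are uniform in $f$. We first show that

$$F_N:=\frac1N\sum_{n=1}^NV(\phi(n))z\to0\quad\text{in }Y.\tag{4.6}$$

Fix $r$. Consider the block of integers $n_0<n\le n_0+\lceil\sqrt{n_0}\rceil$, where $n_0\to\infty$. Let $\lambda=1/\phi''(n_0)$, which is of order $n_0^{2-c}$. For $1\le i\le r$, put

$$H_i=\lfloor\sqrt\lambda(\log n_0)^i\rfloor,\qquad H_i'=\lfloor\sqrt\lambda(\log n_0)^{-i}\rfloor,\qquad c_{ij}=H_iH_j'/\lambda.$$

Since $c<2$, we have $c_{ij}\sim(\log n_0)^{i-j}$.

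With $a,b$ as in Lemma 4.2, let $H=\sum a_iH_i$ and $H'=\sum b_iH_i'$. Since $c>1$, we have $H+H'=o(\sqrt{n_0})$. Replacing $n$ by $n+H+H'$ therefore changes the block average of $V(\phi(n))z$ by $o(1)$.

For $n$ in the block, the mean value theorem gives $\xi=n_0+O(\sqrt{n_0})$ such that

$$\phi(n+H+H')=\phi(n+H)+\phi(n+H')-\phi(n)+HH'\phi''(\xi).$$

Here $\phi''(\xi)=\lambda^{-1}(1+O(n_0^{-1/2}))$ and $HH'/\lambda=O((\log n_0)^r)$. Hence

$$HH'\phi''(\xi)=\sum_ia_ib_i+\sum_{i>j}c_{ij}a_ib_j+o(1).$$

Average over $a$ and $b$, and use (4.5) and Lemma 4.2. The block average has norm at most $\sqrt{\varepsilon_r}+o(1)$.

The set $\{1,\dots,N\}$ is a union of consecutive blocks of this kind, apart from $O(\sqrt N)$ points. So $\limsup_N\sup_f\|F_N\|_Y\le\sqrt{\varepsilon_r}$. Letting $r\to\infty$ proves (4.6).

It remains to pass from $\mathbb R$ to $\mathbb Z$. The restriction of $F_N$ to $\mathbb Z$ is the image of $f$ under the operator in (4.4). Fix $0<\eta<1$. For $k\in\mathbb Z$ and $0\le v\le\eta$, we have

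$$z(k+v+\phi(n))=z(k+\phi(n))$$

unless the fractional part of $\phi(n)$ is at least $1-\eta$. The sequence $\phi(n)$ is uniformly distributed modulo one [18], so these exceptional $n\le N$ have proportion $\eta+o(1)$. Also,

$$\int_0^\eta\sum_{k\in\mathbb Z}\|F_N(k+v)\|^2\,dv\le\|F_N\|_Y^2.$$

It follows that

$$\Big(\sum_{k\in\mathbb Z}\|F_N(k)\|^2\Big)^{1/2}\le\eta^{-1/2}\|F_N\|_Y+4\eta+o(1).$$

Let $N\to\infty$ and then $\eta\to0$. This gives (4.4). □

We close by returning to the integral means used in [10].

**Corollary 4.1.** *Let $X$ be uniformly convex and uniformly smooth. Let $\Im=\{T(s):s\ge0\}$ be a nonexpansive semigroup on $C$ with $\mathrm{Fix}(\Im)\ne\emptyset$, and let $1<c<2$. For each $x\in C$, the finite sums $\frac1N\sum_{n=1}^NT(n^c)x$ and the integral means* (1.2) *converge weakly to the same limit.*

*Proof.* For $h>0$, put $\varepsilon(h)=\sup_{s\le h}\|T(s)x-x\|$. The sums differ by at most $\varepsilon(h)$ from $\frac1N\sum_{n\le N}T(h)^{\lfloor n^c/h\rfloor}x$. The integral means differ by at most $\varepsilon(h)+o(1)$ from the Cesàro means of $T(h)$ at $x$. By Theorem 4.3, the two discrete averages have the same weak limit. Let $h\to0$. □

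**Remark 4.1.** We have not been able to remove uniform curvature from Theorem 4.1. It is used only to obtain $\mathcal L_X(\nu_k)\to0$ in Lemma 4.1, so what remains is a question about linear convolution operators. To our knowledge, no uniformly convex space is known that fails to be uniformly curved; see [23].

## References

[1] J.-B. Baillon, *Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert*, C. R. Acad. Sci. Paris Sér. A-B **280** (1975), A1511–A1514.

[2] H. H. Bauschke and Tran Thanh Tung, *Cesàro means of firmly nonexpansive iterates need not converge strongly*, arXiv:2605.25491, 2026.

[3] J. Bourgain, *Pointwise ergodic theorems for arithmetic sets*, Publ. Math. Inst. Hautes Études Sci. **69** (1989), 5–45.

[4] H. Brézis and F. E. Browder, *Nonlinear ergodic theorems*, Bull. Amer. Math. Soc. **82** (1976), 959–961.

[5] R. E. Bruck, *A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces*, Israel J. Math. **32** (1979), 107–116.

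[6] R. E. Bruck, *On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces*, Israel J. Math. **38** (1981), 304–314.

[7] A. P. Calderón, *Ergodic theory and translation-invariant operators*, Proc. Nat. Acad. Sci. U.S.A. **59** (1968), 349–353.

[8] R. R. Coifman and G. Weiss, *Transference Methods in Analysis*, CBMS Regional Conf. Ser. in Math. **31**, Amer. Math. Soc., 1977.

[9] M. M. Day, *Some more uniformly convex spaces*, Bull. Amer. Math. Soc. **47** (1941), 504–507.

[10] B. Djafari-Rouhani, M. Farid, and K. R. Kazmi, *Common solution to generalized mixed equilibrium problem and fixed point problem for a nonexpansive semigroup in Hilbert space*, J. Korean Math. Soc. **53** (2016), 89–114.

[11] T. Eisner and V. Müller, *Power bounded operators and the mean ergodic theorem for subsequences*, arXiv:2001.05804, 2020.

[12] A. F. M. ter Elst and V. Müller, *A van der Corput-type lemma for power bounded operators*, Math. Z. **285** (2017), 143–158.

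[13] T. Figiel, *On nonlinear isometric embeddings of normed linear spaces*, Bull. Acad. Polon. Sci. Sér. Sci. Math. Astronom. Phys. **16** (1968), 185–188.

[14] H. Furstenberg, *Recurrence in Ergodic Theory and Combinatorial Number Theory*, Princeton University Press, 1981.

[15] B. Green and T. Tao, *The quantitative behaviour of polynomial orbits on nilmanifolds*, Ann. of Math. (2) **175** (2012), 465–540.

[16] A. Grothendieck, *Critères de compacité dans les espaces fonctionnels généraux*, Amer. J. Math. **74** (1952), 168–186.

[17] N. Hirano, K. Kido, and W. Takahashi, *Nonexpansive retractions and nonlinear ergodic theorems in Banach spaces*, Nonlinear Anal. **12** (1988), 1269–1281.

[18] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*, Wiley, 1974.

[19] T. de Laat and M. de la Salle, *Actions of higher rank groups on uniformly convex Banach spaces*, arXiv preprint, 2023.

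[20] V. Lafforgue, *Propriété (T) renforcée banachique et transformation de Fourier rapide*, J. Topol. Anal. **1** (2009), 191–206.

[21] I. Oppenheim, *Banach property (T) for $\mathrm{SL}_n(\mathbb Z)$ and its applications*, Invent. Math. **234** (2023), 893–930.

[22] G. Pisier, *Some applications of the complex interpolation method to Banach lattices*, J. Analyse Math. **35** (1979), 264–281.

[23] G. Pisier, *Complex interpolation between Hilbert, Banach and operator spaces*, Mem. Amer. Math. Soc. **208** (2010), no. 978.

[24] S. Reich, *Weak convergence theorems for nonexpansive mappings in Banach spaces*, J. Math. Anal. Appl. **67** (1979), 274–276.

[25] T. Shimizu and W. Takahashi, *Strong convergence to common fixed points of families of nonexpansive mappings*, J. Math. Anal. Appl. **211** (1997), 71–83.

[26] H. K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal. **16** (1991), 1127–1138.
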